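# Saturation of Chained Wasserstein Generalisation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The chained Wasserstein bound of Clerico et al. (2022) is a weighted sum of non-decreasing coefficients, one for each resolution at which the hypothesis is observed. We ask whether these coefficients level off at a height that is independent of the sample size $m$. We prove that they do for Gaussian data, whenever the algorithm sees the sample through polynomial statistics, even if these are known to infinite precision and post-processed arbitrarily. If the degrees add up to $D$, no coefficient exceeds $4\sqrt D$. Consequently, a loss that is $1$-Lipschitz in the data, and merely measurable in the hypothesis, has expected generalisation error at most $4\sqrt{D/m}$. This is optimal up to the constant. For a single statistic of degree $D$, the exact worst-case order is $D^{1/3}/\sqrt m$. A toy example shows that smoothness cannot replace the polynomial structure.

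## 1. Introduction

An algorithm that reveals little about its training sample cannot overfit much. Russo and Zou (2019) and Xu and Raginsky (2017) quantified this principle through the Mutual Information (MI) between the sample and the hypothesis. Their bound says nothing about a deterministic algorithm with a continuously distributed output, for which the MI is infinite.

The usual remedy is to blur the output. An algorithm that returns $b$ bits has generalisation error of order at most $\sqrt{b/m}$ (Dwork et al., 2015). Chaining (Asadi et al., 2018; Zhou et al., 2022) and rate-distortion methods (Sefidgaran et al., 2022; Liu, 2025) carry out the blurring within the analysis, and must then control how the loss reacts when the hypothesis is moved. Individual-sample bounds (Bu et al., 2019) and backward-channel Wasserstein bounds (Lopez and Jog, 2018; Rodríguez-Gálvez et al., 2021) can be finite without blurring. However, evaluating them requires understanding the law of the data given the exact output.

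Clerico et al. (2022) combined chaining with the Wasserstein approach. The $k$-th coefficient of their bound is the average distance between the law of the sample and its law given the $k$-th discretisation of the hypothesis. They showed that these coefficients increase with $k$ and that, for Gaussian data, they are dominated by their MI counterparts, which typically diverge. They also noted, in their Section 7.1, that the dependence of the Wasserstein term on the sample size is hard to determine.

For a deterministic algorithm, this is a problem about the Gaussian measure conditioned on a *typical* fibre of a map. The closest geometric results do not settle it. Gromov (2003) showed that a continuous map has *one* large fibre. Klartag (2018) showed that the fibres of a holomorphic map are large in complex space, but their real parts can be tiny. Kosov and Zhukova (2026) obtained dimension-free estimates for the law of the output of a polynomial map, under a non-degeneracy condition, whereas we need the conditional law of the input.

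### 1.1 Our contributions

We study the following question. *Do the coefficients of the chained Wasserstein bound saturate, so that all the digits of a hypothesis are worth only a bounded number of bits, however large the sample?*

For Gaussian data the answer reads as follows. *Exact polynomial statistics of total degree $D$ are worth $O(D)$ bits* (Theorem 3). The constant is explicit. It does not depend on the sample size, the dimension, or the polynomials' coefficients, and no non-degeneracy is assumed. For one statistic, the worst case is $\Theta(D^{2/3})$ bits (Theorem 4 and Example 2). To our knowledge, no bound uniform in the sample size and in the polynomials was previously available beyond the linear case.

The proof chains the sample rather than the hypothesis, and controls the resulting terms by running a Brownian motion on the complex fibres of the statistics. The result extends to dependent and to smoothed data (Section 4). For general smooth algorithms saturation fails (Example 3).

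## 2. Preliminaries

The sample is $S=(X_1,\dots,X_m)\in\mathbb R^N$, where $N=mn$ and the $X_i\in\mathbb R^n$ have a common law $\mathbb P_X$. The algorithm returns $W\in\mathcal W\subseteq\mathbb R^d$. Given a measurable loss $\ell$, set
$$\mathcal G=\mathbb E\Big[\int\ell(W,x)\,\mathrm d\mathbb P_X(x)-\frac1m\sum_{i=1}^m\ell(W,X_i)\Big].$$

A refining sequence of nets consists of maps $\pi_k:\mathcal W\to\mathcal W$ with finite range, such that $\pi_0$ is constant, $\|\pi_k(w)-w\|\le\varepsilon_k\downarrow0$, and $\pi_{k-1}\circ\pi_k=\pi_{k-1}$. Let $W_k=\pi_k(W)$, and write $\mathfrak W_1,\mathfrak W_2$ for the Euclidean Wasserstein distances. Define
$$\mathfrak w_k=\mathbb E[\mathfrak W_1(\mathbb P_S,\mathbb P_{S|W_k})],\qquad \mathfrak w=\mathbb E[\mathfrak W_1(\mathbb P_S,\mathbb P_{S|W})].$$

If every $\ell(w,\cdot)$ is $\xi$-Lipschitz, then (Lopez and Jog, 2018)
$$|\mathcal G|\le\mathcal B_\ell=\xi\,\mathfrak w/\sqrt m.\tag{1}$$
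If $\mathcal W$ is a convex body, $\ell$ is bounded and $C^1$ in $w$ with bounded gradient, and every $\nabla_w\ell(w,\cdot)$ is $\xi$-Lipschitz, then (Clerico et al., 2022)
$$|\mathcal G|\le\mathcal B_{\nabla\ell}=\frac{\xi}{\sqrt m}\sum_{k\ge1}\varepsilon_{k-1}\mathfrak w_k.\tag{2}$$
By convexity of $\mathfrak W_1$, for any Markov chain $S\to T\to W$ we have
$$\mathfrak w_k\le\mathfrak w_{k+1}\le\mathfrak w\le\mathbb E[\mathfrak W_2^2(\mathbb P_S,\mathbb P_{S|T})]^{1/2}.\tag{3}$$

**Definition 1 (Total degree).** A polynomial map $p:\mathbb R^N\to\mathbb R^r$ has *total degree* $D$ if $\deg p_j\le D_j$ for positive integers with $D_1+\dots+D_r=D$. An algorithm has total degree $D$ if $S\to p(S)\to W$ is a Markov chain for such a map.

The step from $p(S)$ to $W$ may be random or discontinuous. For instance, any estimator built from $r$ empirical moments of order $q$ has total degree $rq$. Likewise, $j$ steps of full-batch gradient descent on a least-squares objective in $\mathbb R^d$, with fixed initialisation and step sizes, have total degree $2jd$. The training objective need not be $\ell$.

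### 2.1 Further notation and conventions

We write $\gamma$ for the standard Gaussian measure, $Z\sim\gamma$ for independent noise, and $h$ for differential entropy. Logarithms are natural, and $c,C$ are positive universal constants whose values may change. For $S\sim\gamma$ and a statistic $T$, we set
$$\mathcal I(t)=I(S+\sqrt t\,Z;T),\qquad t>0.$$

## 3. General results

### 3.1 Chaining the sample

The first step bounds the unchained Wasserstein term by MI terms in which the sample, and not the hypothesis, is observed at finer and finer resolutions. The coupling is Föllmer's (see Lehec, 2013).

**Lemma 2.** Let $S\sim\gamma$. If $\mathcal I(t)\le H+\frac r2\log(1+1/t)$ for all $t>0$, then
$$\mathbb E[\mathfrak W_2^2(\mathbb P_S,\mathbb P_{S|T})]\le 4H+4r.$$

*Proof.* Let $Y_a=aS+B_a$, where $B$ is an independent Brownian motion. Then $\mathbb E[S|Y_a]=Y_a/(1+a)$. Put $v_a=\mathbb E[S|Y_a,T]-\mathbb E[S|Y_a]$. The I-MMSE formula (Guo et al., 2005) states that $\frac{\mathrm d}{\mathrm da}I(Y_a;S)=\frac12\mathbb E\|S-\mathbb E[S|Y_a]\|^2$. Subtracting its version conditional on $T$ gives
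$$\mathcal I(1/a)=I(Y_a;T)=\frac12\int_0^a\mathbb E\|v_b\|^2\,\mathrm db.$$

The innovation process $\beta_a=Y_a-\int_0^a\mathbb E[S|Y_b,T]\,\mathrm db$ is a Brownian motion independent of $T$. Hence $S'=\int_0^\infty(1+a)^{-1}\mathrm d\beta_a$ has law $\gamma$ and is independent of $T$. We have
$$\mathrm d\Big(\frac{Y_a}{1+a}\Big)=\frac{\mathrm d\beta_a+v_a\,\mathrm da}{1+a},\qquad \frac{Y_a}{1+a}\to S,$$
so $S-S'=\int_0^\infty(1+a)^{-1}v_a\,\mathrm da$. By Cauchy–Schwarz and Fubini,
$$\mathbb E\|S-S'\|^2\le2\int_0^\infty\frac{\mathbb E\|v_a\|^2}{(1+a)^{1/2}}\,\mathrm da=2\int_0^\infty\frac{\mathcal I(1/a)}{(1+a)^{3/2}}\,\mathrm da\le4H+4r.\qquad\blacksquare$$

### 3.2 Saturation for polynomial statistics

We can now state our main result.

**Theorem 3.** Let $S\sim\gamma$ and $T=p(S)$, where $p:\mathbb R^N\to\mathbb R^r$ has total degree $D$. Then, for all $t>0$,
$$\mathcal I(t)\le4D-2r+\frac r2\log\Big(1+\frac1t\Big),\qquad\text{and}\qquad\mathbb E[\mathfrak W_2^2(\mathbb P_S,\mathbb P_{S|T})]\le16D.$$

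*Proof's sketch.* The complete proof is in Appendix A. Bézout's theorem reduces the claim to showing that $h(T)$ exceeds the expected log-Jacobian of $p$ by $O(D)$. In effect, this says that a typical fibre is large. A real fibre can be small, but a Brownian motion on the complex fibre spreads at least as fast as on a flat subspace, and along it the log-Jacobian grows by only $O(D)$ on average. This bounds the information at a fine resolution by that at a coarse resolution, plus $O(D)$. Gaussian entropy contraction bounds the coarse information by a fraction of the fine one, which closes the estimate.

For a single statistic, the dependence on the degree is sublinear.

**Theorem 4.** Let $S\sim\gamma$ and $T=p(S)$, where $p:\mathbb R^N\to\mathbb R$ has degree at most $D$. Then
$$\mathbb E[\mathfrak W_2^2(\mathbb P_S,\mathbb P_{S|T})]\le CD^{2/3}.$$

The proof is in Appendix B. Both theorems are sharp up to constants, as Section 5 shows.

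## 4. A few concrete bounds

**Proposition 5 (Gaussian data).** Let $S$ be a Gaussian vector whose covariance has operator norm $\sigma^2$. For any algorithm of total degree $D$, any nets, and any $k$,
$$\mathfrak w_k\le\mathfrak w\le4\sigma\sqrt D.$$
If every $\ell(w,\cdot)$ is $\xi$-Lipschitz, then
$$|\mathcal G|\le4\,\xi\sigma\sqrt{D/m}.$$
If the algorithm uses a single statistic, $4\sqrt D$ can be replaced by $CD^{1/3}$ in both bounds.

*Proof.* The sample is the image of a standard Gaussian vector under a $\sigma$-Lipschitz affine map, and composing with this map does not increase degrees. Apply Theorem 3 or 4, followed by (3) and (1). $\blacksquare$

The $X_i$ need not be independent, and no continuity in $w$ is required. Since $\mathfrak W_2$ dominates the distance between means, Theorem 3 also gives
$$\mathbb E\big\|\mathbb E[Z\,|\,p(Z)]\big\|^2\le16D.\tag{4}$$
Thus, whatever the decoder, polynomial measurements explain the variance of at most $16D$ Gaussian coordinates. This is a real-valued counterpart of the bound of Barnes et al. (2020) for messages of finitely many bits.

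It is enough for the data to have a Gaussian component.

**Proposition 6 (Smoothed data).** Let $S=Y+\sigma Z$, and suppose that $\mathbb P_Y$ satisfies the log-Sobolev inequality $\mathrm{KL}(\nu\|\mathbb P_Y)\le\frac\kappa2\int\|\nabla\log\frac{\mathrm d\nu}{\mathrm d\mathbb P_Y}\|^2\mathrm d\nu$. For any algorithm of total degree $D$,
$$I(Y;W)\le8\kappa D/\sigma^2,\qquad \mathfrak w\le4(\sigma+\kappa/\sigma)\sqrt D.$$

*Proof.* Let $T=p(S)$, fix a finite partition of $\mathbb R^r$, and set $f_A(y)=\mathbb P(p(y+\sigma Z)\in A)$ for each cell $A$ of positive probability. Then $\nabla f_A(y)=\sigma^{-1}\mathbb E[Z\,\mathbf 1_A(p(y+\sigma Z))]$. By (4) and Jensen's inequality,
$$\sum_A\|\nabla f_A\|^2/f_A\le16D/\sigma^2.$$
Apply the log-Sobolev inequality to each $\mathbb P_{Y|T\in A}$, average, and take the supremum over partitions. This gives $I(Y;T)\le8\kappa D/\sigma^2$.

The log-Sobolev inequality implies $\mathfrak W_2^2(\nu,\mathbb P_Y)\le2\kappa\,\mathrm{KL}(\nu\|\mathbb P_Y)$ (Otto and Villani, 2000). So we can draw, given $(Y,T)$, a copy $Y'$ of $Y$ that is independent of $T$ and satisfies $\mathbb E\|Y-Y'\|^2\le16\kappa^2D/\sigma^2$. Theorem 3, applied conditionally on $Y$, gives $Z'\sim\gamma$ independent of $(T,Y,Y')$ with $\mathbb E\|Z-Z'\|^2\le16D$. Couple $S$ with $Y'+\sigma Z'$ and use (3). $\blacksquare$

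For i.i.d. data, $\kappa$ does not depend on $m$. Hence perturbing the inputs of a polynomial algorithm bounds its MI with the clean sample, with no need to know the algorithm's sensitivity.

## 5. Comparison of chained and unchained bounds

For algorithms of bounded total degree, the unchained bound already has rate $m^{-1/2}$. Chaining can still improve it when $W$ is concentrated, as in the examples of Clerico et al. (2022). We now show that our estimates are tight, and that outside this class chaining can be needed for the rate itself. Throughout this section $S\sim\gamma$ and $V=m^{-1/2}\sum_iX_i$. The details are in Appendix C.

### 5.1 Sharpness of the saturation level

**Example 1.** Let $n=D$, $\ell(w,x)=-w\cdot x$ on the unit ball, and $W=V/\|V\|$. This algorithm has total degree $D$, and
$$\mathcal G=\frac{\mathbb E\|V\|}{\sqrt m}\ge\sqrt{\frac{2D}{\pi m}}.$$
So Theorem 3 and Proposition 5 are optimal up to constants, for all $D$ and $m$.

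**Example 2.** Since a polynomial of degree $q$ has at most $q$ roots on a line, one might expect it to be worth $\log q$ bits. This is false, because its value can name the largest of $\exp(cq^{2/3})$ Gaussian coordinates. For the loss of Example 1 and all $r,q,m$, there are a dimension $n$ and an algorithm using $r$ statistics of degree at most $q$ such that
$$\mathcal G\ge c\,q^{1/3}\sqrt{r/m}.$$
The case $r=1$ matches Theorem 4.

### 5.2 Smoothness is not enough

**Example 3.** Let $n\ge3$, $\mathcal W=[0,1]$, and $\ell(w,x)=\frac12w^2-w\phi(x)$, where $\phi:\mathbb R^n\to[0,1]$ is smooth and $1$-Lipschitz. Both (1) and (2) apply with $\xi=1$, and empirical risk minimisation returns $W=\frac1m\sum_i\phi(X_i)$. For every $m$ there is such a $\phi$ for which
$$\mathcal B_\ell\ge\tfrac14(2m)^{-1/n},\qquad\text{while}\qquad\mathcal B_{\nabla\ell}\le Cm^{-1/2}.$$

The same $W$ is linear in the data $(X_i,\phi(X_i))$, which satisfy a log-Sobolev inequality with $\kappa=2$. So the Gaussian component in Proposition 6 cannot be dropped.

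## 6. Conclusion

For polynomial algorithms on Gaussian data, the coefficients of the chained Wasserstein bound saturate at a level set by the degrees alone. We determined this level up to constants, both in terms of the total degree and for a single statistic.

Two questions remain open. For $r\ge2$ statistics of degree $q$, our results only place the worst-case value of $\mathfrak w^2$ between $c\,rq^{2/3}$ and $16rq$. Moreover, our polynomials are fixed in advance. We do not know whether a bound polynomial in the total degree survives when each statistic is chosen after seeing the previous ones.

## References

- A. R. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 21, 2020.
- Y. Bu, S. Zou, and V. V. Veeravalli. Tightening mutual information based bounds on generalization error. *ISIT*, 2019.
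- S.-Y. Cheng, P. Li, and S.-T. Yau. Heat equations on minimal submanifolds and their applications. *Amer. J. Math.*, 106, 1984.
- E. Clerico, A. Shidani, G. Deligiannidis, and A. Doucet. Chained generalisation bounds. *COLT*, 2022.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
- M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 13, 2003.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.
- D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 20, 2011.
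- B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 28, 2018.
- E. Kosov and A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. *arXiv:2608.01516*, 2026.
- D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? *arXiv:2412.06468*, 2024.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 49, 2013.
- J. Liu. Simple and sharp generalization bounds via lifting. *arXiv:2508.18682*, 2025.
- A. T. Lopez and V. Jog. Generalization error bounds using Wasserstein distances. *ITW*, 2018.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.
- B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, and M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. *arXiv:2101.09315*, 2021.
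- D. Russo and J. Zou. How much does your data exploration overfit? *IEEE Trans. Inf. Theory*, 66, 2019.
- M. Sefidgaran, A. Gohari, G. Richard, and U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. *COLT*, 2022.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 6, 1996.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
- R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *arXiv:2201.12192*, 2022.

## Appendix A. Proof of Theorem 3

### A.1 Reduction to a regular map

By Lemma 2, it suffices to bound $\mathcal I(t)$. Add $r$ independent Gaussian coordinates and replace $p$ by $(x,x')\mapsto p(x)+\delta x'$, which has the same degree bounds. A bound on $\mathcal I(t)$ that is uniform in $\delta>0$ passes to the original map as $\delta\to0$, by data processing and the weak lower semicontinuity of the MI. We therefore assume that $p$ has this form, and keep the names $p$, $S$ and $N$.

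Extend $p$ to $\mathbb C^N$, let $A(z)$ be its complex Jacobian matrix, and set
$$J(z)=\det(A(z)A(z)^*)^{1/2},\qquad B=\prod_jD_j.$$
By Cauchy–Binet, $J=\|\omega\|$, where $\omega$ is the vector of $r\times r$ minors of $A$. These minors are polynomials of degree at most $D-r$, and $J\ge\delta^r$. Thus $\log J$ is subharmonic on complex lines, and integrable under every law with a finite first moment.

Each fibre $F_y=\{z\in\mathbb C^N:p(z)=y\}$ is a smooth graph of real dimension $2(N-r)$. Integrals over $F_y$ are taken with respect to its surface measure. The variable $T$ has a bounded density and finite variance, so the quantity
$$H=h(T)-\mathbb E\log J(S)-\frac r2\log(2\pi)+\log B$$
is finite.

### A.2 Three lemmas

The first lemma is a Crofton-type estimate. For $r=1$, the idea of counting roots on a random circle appears in Kane (2011).

**Lemma 7.** Let $q:\mathbb R^l\to\mathbb R^r$ be a polynomial map with $\deg q_j\le D_j$, and let $J_q=\det(q'q'^\top)^{1/2}$. For $U\sim\mathcal N(x,\sigma^2\mathrm{Id})$ and any Borel $\chi\ge0$,
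$$\mathbb E[J_q(U)\chi(q(U))]\le B\,(2\pi\sigma^2)^{-r/2}\int\chi.$$

*Proof.* Let $G$ be an $l\times(r+1)$ standard Gaussian matrix, and define $f(\theta)=q(x+\sigma G\theta)$ on the unit sphere $\mathbb S^r$. A regular preimage under $f$ is a non-degenerate solution of $r+1$ equations of degrees at most $2,D_1,\dots,D_r$. By Bézout's theorem, each point has at most $2B$ of them. The area formula gives
$$\int_{\mathbb S^r}\mathrm{Jac}f(\theta)\,\chi(f(\theta))\,\mathrm d\theta\le2B\int\chi.$$
For fixed $\theta$, the vector $G\theta\sim\gamma$ is independent of the restriction of $G$ to $\theta^\perp$. So the left side has expectation
$$|\mathbb S^r|\;\mathbb E|\det\Gamma|\;\sigma^r\,\mathbb E[J_q(U)\chi(q(U))],$$
where $\Gamma$ is an $r\times r$ standard Gaussian matrix. Writing $|\det\Gamma|$ as a product of independent chi variables gives $|\mathbb S^r|\,\mathbb E|\det\Gamma|=2(2\pi)^{r/2}$. $\blacksquare$

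Given $S+\sqrt tZ$, the vector $S$ is Gaussian with covariance $\frac t{1+t}\mathrm{Id}$. Apply Lemma 7 conditionally, taking $\chi$ to be the conditional density of $T$. By Jensen's inequality,
$$h(T\,|\,S+\sqrt tZ)\ge\mathbb E\log J(S)+\frac r2\log\frac{2\pi t}{1+t}-\log B.$$
Hence
$$\mathcal I(t)\le H+\frac r2\log(1+1/t).\tag{5}$$
It remains to show that $H\le4D-2r$.

Let $\zeta$ be a Brownian motion in $\mathbb C^N$, independent of $S$, whose real and imaginary parts are independent and standard.

**Lemma 8.** For $s>0$,
$$\mathbb E\log J(S+\zeta_s)\le\mathbb E\log J(S)+(D-r)\operatorname{arsinh}\sqrt s.$$

*Proof.* Let $\alpha=\operatorname{arsinh}\sqrt s$ and $S_\theta=S\cos\theta+Z\sin\theta$, for complex $\theta$. The vector $e^{i(D-r)\theta}\omega(S_\theta)$ is a polynomial in $e^{i\theta}$. The logarithm of its norm is subharmonic, so its mean on the circle of radius $e^{-\alpha}$ is at most its mean on the unit circle. This reads
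$$\frac1{2\pi}\int_0^{2\pi}\log J(S_{\theta+i\alpha})\,\mathrm d\theta\le(D-r)\alpha+\frac1{2\pi}\int_0^{2\pi}\log J(S_\theta)\,\mathrm d\theta.$$
For real $\theta$ we have $S_\theta\sim\gamma$, while $S_{\theta+i\alpha}=\sqrt{1+s}\,S_\theta+i\sqrt s\,S_{\theta+\pi/2}$ has the law of $S+\zeta_s$. Take expectations. $\blacksquare$

We now split a Brownian motion into a part along the fibre and a part normal to it. Martingales confined to a complex fibre are central in Klartag (2018). Completing a martingale to a Gaussian is a device of Maurey (see Eldan and Lehec, 2014).

Let $\Pi(z)$ be the orthogonal projection onto $\ker A(z)$, which is smooth, bounded, and complex-linear. With $\zeta'$ an independent copy of $\zeta$, define
$$M_u=S+\int_0^u\Pi(M_b)\,\mathrm d\zeta_b,\qquad M'_u=\int_0^u(\mathrm{Id}-\Pi(M_b))\,\mathrm d\zeta'_b.$$
The first equation has a unique strong solution, which does not explode. We record three facts.

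- **(a)** The brackets $[\zeta^i,\zeta^j]$ vanish, so Itô's formula gives $\mathrm dp(M)=A\Pi\,\mathrm d\zeta=0$. Thus $M_u\in F_T$.
- **(b)** By Lévy's characterisation, $M+M'-S$ is a Brownian motion independent of $S$.
- **(c)** Given $(S,\zeta)$, the vector $M'_s$ is centred Gaussian, and its law is invariant under multiplication by $e^{i\theta}$. Since $\mathrm{Id}-\Pi$ has real rank $2r$, we have $\mathbb E\|\operatorname{Re}M'_s\|^2=rs$.

The next lemma is a case of the heat kernel comparison of Cheng et al. (1984). We include a short proof.

**Lemma 9.** Let $\Phi_u(z)=(2\pi u)^{-(N-r)}e^{-\|z\|^2/(2u)}$. For any Borel $f\ge0$,
$$\mathbb E[f(M_s)\,|\,S=x]\le\int_{F_{p(x)}}f(v)\,\Phi_s(x-v)\,\mathrm dv.$$

*Proof.* As $\Pi$ has real rank $2(N-r)$,
$$\tfrac12\operatorname{tr}\big(\Pi\nabla^2\Phi_u(z)\big)=\Big(\frac{\|\Pi z\|^2}{2u^2}-\frac{N-r}u\Big)\Phi_u(z)\le\partial_u\Phi_u(z).$$
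So, for $\epsilon>0$, the process $\Phi_{s+\epsilon-u}(M_u-v)$ is a non-negative supermartingale on $[0,s]$, and
$$\mathbb E[\Phi_\epsilon(M_s-v)\,|\,S=x]\le\Phi_{s+\epsilon}(x-v).$$
Integrate over $v\in F_{p(x)}$ against a continuous, compactly supported $f\ge0$. As $\epsilon\to0$, the kernel $\Phi_\epsilon$ is an approximate identity on the fibre. By (a) and Fatou's lemma the claim holds for such $f$, and hence for all Borel $f\ge0$. $\blacksquare$

### A.3 Bounding the entropy

Fix $s>0$. Let $\psi$ be the density of $S+\zeta_s$ on $\mathbb C^N$, let $\psi_y$ be its density given $T=y$, and put $u_y=\log(\psi_y/\psi)$. For $y\in\mathbb C^r$, define
$$\Lambda(y)=\int_{F_y}\frac{\psi(v)}{J(v)}\,\mathrm dv.$$
We use the restriction of $\Lambda$ to $\mathbb R^r$ as an unnormalised reference density for $T$.

*Step 1: the total mass.* View $q=\operatorname{Im}p$ as a polynomial map from $\mathbb R^{2N}$ to $\mathbb R^r$. Its Gram matrix is $\operatorname{Re}(AA^*)$, the average of $AA^*$ and its complex conjugate. By log-concavity of the determinant, $J_q\ge J$.

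The real coarea factor of $p:\mathbb C^N\to\mathbb C^r$ is $J^2$. Therefore, using Lemma 7 conditionally on $S$,
$$\int_{\mathbb C^r}\chi(\operatorname{Im}y)\Lambda(y)\,\mathrm dy=\mathbb E\big[J(S+\zeta_s)\,\chi(q(S+\zeta_s))\big]\le B(2\pi s)^{-r/2}\int\chi$$
for every Borel $\chi\ge0$. So $\int_{\mathbb R^r}\Lambda(a+ib)\,\mathrm da\le B(2\pi s)^{-r/2}$ for almost every $b$.

The graph parametrisation of $F_y$ and Fatou's lemma show that $\Lambda$ is lower semicontinuous. Letting $b\to0$ and using Fatou's lemma again,
$$\int_{\mathbb R^r}\Lambda\le B(2\pi s)^{-r/2}.\tag{6}$$

*Step 2: the value at $T$.* Average Lemma 9 over $x\sim\mathbb P_{S|T=y}$, with $f=e^{-u_y}/J$. The average of $\Phi_s(x-v)$ is $(2\pi s)^r\psi_y(v)$, so
$$\mathbb E\big[e^{-u_y(M_s)}/J(M_s)\,\big|\,T=y\big]\le(2\pi s)^r\Lambda(y).$$
Gibbs' inequality gives $h(T)\le-\mathbb E\log\Lambda(T)+\log\int_{\mathbb R^r}\Lambda$. With Jensen's inequality and (6), we obtain
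$$h(T)\le\mathbb E\,u_T(M_s)+\mathbb E\log J(M_s)+\frac r2\log(2\pi s)+\log B.\tag{7}$$
All terms are integrable, since $|u_y(z)|$ is at most a multiple of $1+\|z\|^2+\mathbb E[\|S\|^2|T=y]$.

*Step 3: restoring the normal noise.* By (c), we may apply the sub-mean-value inequality on the circles $M_s+e^{i\theta}M'_s$. Together with (b) and Lemma 8, this gives
$$\mathbb E\log J(M_s)\le\mathbb E\log J(M_s+M'_s)\le\mathbb E\log J(S)+(D-r)\operatorname{arsinh}\sqrt s.$$

Next, writing $a=\operatorname{Re}z$, we have
$$u_y(z)=\text{const}+\log\int e^{(a\cdot x-\|x\|^2/2)/s}\,\mathrm d\mathbb P_{S|T=y}(x)-\frac{\|a\|^2}{2s(1+s)}.$$
The middle term is convex in $a$. By (c) and then (b),
$$\mathbb E\,u_T(M_s)\le\mathbb E\,u_T(M_s+M'_s)+\frac r{2(1+s)}=\mathcal I(s)+\frac r{2(1+s)}.$$
Inserting these two estimates into (7) yields
$$H\le\mathcal I(s)+(D-r)\operatorname{arsinh}\sqrt s+2\log B+\frac r2\log s+\frac r{2(1+s)}.\tag{8}$$

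*Step 4: closing the estimate.* By the Gaussian log-Sobolev inequality (Gross, 1975), the channel $x\mapsto\varrho x+\sqrt{1-\varrho^2}Z$ contracts $\mathrm{KL}(\cdot\|\gamma)$ by the factor $\varrho^2$. Hence $\mathcal I(s)\le\frac{1+t}{1+s}\mathcal I(t)$ for $t\le s$. By (5),
$$\mathcal I(5)\le\tfrac14\mathcal I(1/2)\le\tfrac14H+\tfrac r8\log3.$$
Also $\log B\le(D-r)\log2$, because $D_j\le2^{D_j-1}$. Taking $s=5$ in (8),
$$\tfrac34H\le(D-r)\big(\operatorname{arsinh}\sqrt5+2\log2\big)+r\big(\tfrac18\log3+\tfrac12\log5+\tfrac1{12}\big)\le3(D-r)+\tfrac32r.$$
Thus $H\le4D-2r$. Theorem 3 follows from (5) and Lemma 2. $\blacksquare$

## Appendix B. Proof of Theorem 4

We keep the reduction of Appendix A.1, with $r=1$. Let $\rho$ be the density of $T$, and let $\lambda=\log J=\log\|\nabla p\|$ on $\mathbb R^N$. By (5) and Lemma 2, it suffices to prove
$$h(T)-\mathbb E\log J(S)=\mathbb E\log\frac1{\rho(T)J(S)}\le CD^{2/3}.\tag{9}$$
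As before, $S_\theta=S\cos\theta+Z\sin\theta$. For real $\theta$, this is a stationary process.

**Lemma 10.** For $\tau\in(0,1]$ and $L>0$,
$$\mathbb P\Big(\max_{|\theta|\le\tau}\lambda(S_\theta)>\lambda(S)+L\Big)\le CD\tau/L.$$

*Proof.* Fix $(S,Z)$. By the Fejér–Riesz theorem, the positive trigonometric polynomial $J(S_\theta)^2$ equals $|g(e^{i\theta})|^2$, where $g$ has degree $l\le2D$ and all its zeros $a_j$ lie in the open unit disc. We may assume $l\ge1$. The function
$$R(z)=zg'(z)/g(z)=\sum_j(1-a_j/z)^{-1}$$
has positive real part on $|z|\ge1$, and $R(\infty)=l$.

Let $\bar\lambda(\theta)=\log|g(e^{\tau+i\theta})|$. Then $\bar\lambda(\theta)-\lambda(S_\theta)=\int_0^\tau\operatorname{Re}R(e^{u+i\theta})\,\mathrm du$ is non-negative, with mean $l\tau$ over $\theta$. Also $|\bar\lambda'(\theta)|\le|R(e^{\tau+i\theta})|$.

Since $\arg R$ is harmonic and bounded by $\pi/2$, the interior gradient estimate gives $|R'/R|\le C/\tau$ on $|z|=e^\tau$. So $|R|$ changes by at most a constant factor along arcs of angle $\tau$ on this circle. It follows that
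$$\max_{|u|\le\tau}\lambda(S_{\theta+u})-\lambda(S_\theta)\le\big(\bar\lambda(\theta)-\lambda(S_\theta)\big)+C\tau\,|R(e^{\tau+i\theta})|.$$

By Markov's inequality, the first term exceeds $L/2$ for at most a fraction $2l\tau/L$ of the angles. For the second, let $b>0$. The harmonic function $\operatorname{Re}\frac R{R+b}$ is non-negative, is at least $1/2$ where $|R|\ge b$, and has circular mean $l/(l+b)$. So $|R|\ge b$ for at most a fraction $2l/b$ of the angles. Take $b=L/(2C\tau)$, average over $(S,Z)$, and use stationarity. $\blacksquare$

Fix $\kappa\ge1$, and set $L=\kappa D^{2/3}$ and $\tau=\kappa^{1/8}L^{-1/2}\le1$. Then
$$D\tau/L=\kappa^{-11/8},\qquad\tau^2L=\kappa^{1/4}.$$
Let $\alpha,\beta$ be independent and uniform on $[0,1)$. Partition $\mathbb R^N$ according to the values of the two labels
$$k(x)=\lfloor\lambda(x)/L+\alpha\rfloor\qquad\text{and}\qquad\lfloor p(x)/\delta_{k(x)}+\beta\rfloor,\qquad\text{where }\delta_k=e^{(k+3)L}.$$
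Note that $e^{2L}J(x)\le\delta_{k(x)}\le e^{4L}J(x)$. Write $Q(x)$ for the cell containing $x$.

*The partition is stable.* By Lemma 10, applied from both endpoints, the first labels of $S$ and $S_\tau$ differ with probability at most
$$\int_0^1\mathbb P\big(|\lambda(S)-\lambda(S_\tau)|>uL\big)\,\mathrm du\le\int_0^1\big(C\kappa^{-11/8}/u\big)^{4/5}\mathrm du\le C\kappa^{-11/10}.$$
Outside the event in Lemma 10,
$$|p(S_\tau)-p(S)|\le e^LJ(S)\int_0^\tau\Big|\frac{\nabla p(S_\theta)}{J(S_\theta)}\cdot S_{\theta+\pi/2}\Big|\,\mathrm d\theta.$$
The integral has expectation at most $1$, since $S_{\theta+\pi/2}$ is independent of $S_\theta$. Averaging over $\beta$, the probability that only the second labels differ is at most $C\kappa^{-11/8}+e^{-L}$. Hence
$$\mathbb P\big(Q(S)\ne Q(S_\tau)\big)\le C\kappa^{-11/10}.$$

*Typical cells are large.* Gaussian hypercontractivity (Nelson, 1973) gives, for every Borel set $Q$,
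$$\mathbb P(S\in Q,\,S_\tau\in Q)\le\gamma(Q)^{2/(1+\cos\tau)}\le\gamma(Q)^{1+\tau^2/4}.$$
Summing over the cells of mass at most $e^{-L}$,
$$\mathbb P\big(\gamma(Q(S))\le e^{-L}\big)\le C\kappa^{-11/10}+e^{-\kappa^{1/4}/4}.$$

*The density is large on typical cells.* On a cell $Q$ with first label $k$, the variable $T$ lies in an interval of length $\delta_k$. Therefore
$$\mathbb P\big(S\in Q,\ \rho(T)\le e^{-L}\gamma(Q)/\delta_k\big)\le e^{-L}\gamma(Q).$$

Summing over $Q$ and combining with the previous estimate, we get $\rho(T)J(S)\ge e^{-6L}$ except with probability $C\kappa^{-11/10}$. That is, for all $\kappa\ge1$,
$$\mathbb P\Big(\log\frac1{\rho(T)J(S)}>6\kappa D^{2/3}\Big)\le C\kappa^{-11/10}.$$
Integrating in $\kappa$ proves (9). $\blacksquare$

## Appendix C. Toy models

### C.1 Example 2

For bounded $q$, Example 1 suffices, so we may take $q$ large. We start with $r=1$. For a large threshold $b$, let
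$$n=K=\lfloor0.1/\mathbb P(|V_1|>b)\rfloor,\qquad\text{so that }\log K=O(b^2).$$

Let $P$ be the Chebyshev polynomial of an odd degree $k\in[b,2b]$. It is odd, is bounded by $1$ on $[-1,1]$, and satisfies $1+k^2\epsilon\le P(1+\epsilon)\le\cosh(k\sqrt{2\epsilon})$ for $\epsilon\ge0$. So $P(x/b)\in[1.1,70]$ whenever $x\in\Omega=[b+0.1/b,\,b+3/b]$.

Let $Q$ be a Bernstein polynomial of the function $\operatorname{sign}(y)\mathbf 1_{|y|>1.05}$ on $[-70,70]$. By Hoeffding's inequality, degree $O(\log K)$ is enough to make the error at most $1/(4K^2)$ when $|y|\le1$ or $1.1\le|y|\le70$. The statistic
$$T=\sum_{a=1}^K a\,Q(P(V_a/b))$$
has degree $O(b^3)$. Let $\hat a$ be the integer in $[-K,K]$ nearest to $T$. Set $W=\operatorname{sign}(\hat a)\,e_{|\hat a|}$, with $W=0$ if $\hat a=0$. There are three cases.

1. No $|V_a|$ exceeds $b$. Then $|T|\le1/4$ and $W=0$.
2. Exactly one $|V_a|$ exceeds $b$, and it lies in $\Omega$. Then $\hat a=a\operatorname{sign}(V_a)$, so $W\cdot V\ge b$.
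3. Otherwise, $W\cdot V\ge-b-\sum_a(|V_a|-b)_+$.

As $b\to\infty$, the number of exceedances tends in law to a Poisson variable of mean $0.1$. Given an exceedance, $b(|V_a|-b)$ tends in law to a standard exponential. So the probability of case 2 tends to
$$0.1\,e^{-0.1}(e^{-0.1}-e^{-3})>0.077,$$
and that of case 3 tends to a limit below $0.018$. Moreover, $\mathbb E\sum_a(|V_a|-b)_+=O(1/b)$. Hence $\sqrt m\,\mathcal G=\mathbb E[W\cdot V]\ge b/20$ for large $b$, and we can take $b=cq^{1/3}$.

For general $r$, repeat the construction on $r$ disjoint blocks of coordinates, concatenate the outputs, and divide by $\sqrt r$. Then $\|W\|\le1$, and $\mathcal G$ is multiplied by $\sqrt r$.

### C.2 Example 3

We encode separated cubes by a single continuous function, as in Krieg et al. (2024, Remark 5). Let $\eta=(2m)^{-1/n}$. Choose finitely many disjoint closed cubes $Q_1,Q_2,\dots$, each of diameter at most $\eta/8$, whose union has Gaussian measure at least $1-1/(8m)$. Take a smooth, compactly supported $\phi\ge0$ equal to $\delta(m+1)^{-a}$ on $Q_a$. By scaling, we can choose $\delta$ so small that $\phi$ is $1$-Lipschitz and at most $1$.

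With probability at least $7/8$, all the $X_i$ lie in the cubes. The base-$(m+1)$ digits of $mW/\delta$ then give the number of points in each cube. Let $E(w)$ be the set of centres of the at most $m$ occupied cubes decoded from $w$, and let $E(w)=\emptyset$ if $w$ is not of this form. The function
$$f_w(x_1,\dots,x_m)=\frac1{\sqrt m}\sum_{i=1}^m\min\{\eta,\operatorname{dist}(x_i,E(w))\}$$
is $1$-Lipschitz, and $\mathbb Ef_W(S)\le\sqrt m\,\eta/4$.

A ball of radius $\eta$ has Gaussian measure at most $\eta^n$. So, for every fixed $w$,
$$\mathbb Ef_w(S)\ge\sqrt m\,\eta\,(1-m\eta^n)=\sqrt m\,\eta/2.$$
It follows that $\mathfrak w\ge\sqrt m\,\eta/4$, which is the stated lower bound on $\mathcal B_\ell$.

Finally, Talagrand's inequality $\mathfrak W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996) gives $\mathfrak w_k\le\sqrt{2I(W_k;S)}\le\sqrt{2k\log2}$ for the dyadic nets of $[0,1]$. Summing in (2) yields $\mathcal B_{\nabla\ell}\le Cm^{-1/2}$.
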